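# A Self-Preconditioning Approach for Linear Covariance Models: Polynomial-Time Estimation from One Gaussian Realization

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a Gaussian covariance matrix is linear in its parameters, the inversion-free estimating equations can be solved globally, but their efficiency is guaranteed only if the matrix is well conditioned. The likelihood is insensitive to conditioning, but it is not concave and may be unbounded. We show that a preconditioner can be learned from the single realization being analyzed. Consider any $p$-dimensional linear space of symmetric $n\times n$ matrices that contains the true covariance $K_*$ and a known matrix $U$ with $U/\kappa\preceq K_*\preceq U$. We construct a randomized estimator whose arithmetic cost is polynomial in $n$ and $\log\kappa$. Its squared relative errors, capped and summed over all $n$ directions, have expectation $O(p\sqrt{\log(2n\kappa)})$. No further assumption on the model is needed. The order $p$ cannot be improved when the smallest stable rank $N$ in the whitened model is at least $p$. When $p\sqrt{\log(2n\kappa)}=o(N)$, one solve of the inversion-free equations with the learned filter attains the Cramér–Rao bound to first order in the Fisher norm. The polynomial has high degree, so the method is not a scalable algorithm.

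## 1 Introduction

The covariance of a spatial process must usually be estimated from one realization. Suppose that we observe $\boldsymbol y\sim N(\mathbf 0,K_*)$ in $\mathbb R^n$, where $K_*=K(\boldsymbol\theta_*)$ is positive definite and

$$K(\boldsymbol\theta)=\theta_1K_1+\dots+\theta_pK_p. \tag{1}$$

The $K_i$ are known, symmetric and linearly independent, and we write $\mathcal L$ for their span. They need not commute or be positive semidefinite. Sums of fixed kernels, mixed effects models, and banded or Toeplitz covariances all have this form.

Anitescu, Chen and Stein (2017) estimate covariance parameters by maximizing $\boldsymbol y^TK\boldsymbol y-\frac12\operatorname{tr}(K^2)$. For model (1), this requires only one $p\times p$ linear system. They prove that the Godambe information of the estimator is at least $\operatorname{cond}(K_*)^{-2}$ times the Fisher information, and they recommend filtering the data to reduce the condition number. With the filter $P^{-1/2}$, their estimator is

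$$\hat{\boldsymbol\theta}(P)=\arg\min_{\boldsymbol\theta}\big\|P^{-1/2}\{\boldsymbol y\boldsymbol y^T-K(\boldsymbol\theta)\}P^{-1/2}\big\|_F . \tag{2}$$

Good filters are known for certain Matérn processes (Stein *et al.*, 2012). Keshavarz *et al.* (2016, 2019) develop asymptotic theory for the estimator and its local variants under conditions on the kernel and the sites. For a general model (1), however, the right filter depends on the unknown parameter. The ideal choice $P=K_*$ makes (2) unbiased, with covariance equal to the Cramér–Rao bound.

Can the filter be computed from $\boldsymbol y$ itself? The classical attempt is to iterate (2), using each estimate as the next $P$. This is the scoring method of Anderson (1973), or the iterated form of the estimator of Rao (1972). Its fixed points solve the likelihood equations, which can have many roots, and its iterates need not stay positive definite.

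Earlier guarantees cover special regimes. Jiang (1996) gives asymptotic theory for a fixed number of variance components. Zwiernik *et al.* (2017) show that suitably initialized hill climbing finds the maximum likelihood estimate when the number of independent replicates is a large enough multiple of $n$. Zwiernik (2023) studies convex estimators, with error bounds that depend on the spectrum of $K_*$. Sturmfels *et al.* (2020) compute all critical points by homotopy continuation, without a polynomial bound on the cost. Searching over a grid of parameters takes time exponential in $p$.

In this work we give a polynomial-time estimator for every model (1). Given a bracket of width $\kappa$ for $K_*$, its risk from one realization is at most a constant times $p\sqrt{\log(2n\kappa)}$, in a capped relative-error loss. This is a covariance analogue of the bound $p\sigma^2$ for least squares regression, which also holds for every design. We know of no earlier polynomial-time estimator with a single-sample guarantee that is linear in $p$ and polylogarithmic in $n$ and $\kappa$.

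The construction borrows several ideas.

- Adding noise to limit the harm of reusing data comes from adaptive data analysis (Dwork *et al.*, 2015; Russo and Zou, 2016). Pensia *et al.* (2018) sum the information released by the steps of a noisy iteration, and Hannun *et al.* (2021) measure such leakage by Fisher information.
- Kamath *et al.* (2019) precondition a Gaussian recursively, using at least $n$ replicates.
- Our iteration resembles a Langevin diffusion in the Fisher metric (Girolami and Calderhead, 2011). One of its terms comes from the volumetric barrier of Vaidya (1996), which Jézéquel *et al.* (2022) use to control unbounded ratios in portfolio selection.
- Lemma 3 uses Gaussian integration by parts (Stein, 1981).

The new ingredients are a drift inequality that charges the effect of data reuse to the leaked Fisher information, and a correction term that offsets this leakage, including its own.

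In §2 we define the estimator and state the results. In §3 we discuss cost and convergence, and in §4 we give two examples. The main proofs are in the appendices.

## 2 Estimating Equations

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $C$ and $c$ denote positive absolute constants. We assume that a matrix $U\in\mathcal L$ and a number $\kappa\ge1$ are given, with

$$U/\kappa\preceq K_*\preceq U. \tag{3}$$

If $I\in\mathcal L$, crude bounds on the extreme eigenvalues of $K_*$ suffice.

For positive definite $K$ and $K'$, let $\mu_1,\dots,\mu_n$ be the eigenvalues of $K^{-1}K'$, and define

$$d^2(K,K')=\sum_{a=1}^n\Big(\frac{\mu_a-1}{\mu_a+1}\Big)^2=\big\|(K+K')^{-1/2}(K-K')(K+K')^{-1/2}\big\|_F^2 .$$

This loss is invariant under invertible linear transformations of the data, and it is at most $n$. It also measures the quality of a filter. For $0<\epsilon<1$, at most $d^2(P,K_*)/\epsilon^2$ eigenvalues of $P^{-1/2}K_*P^{-1/2}$ lie outside $[\frac{1-\epsilon}{1+\epsilon},\frac{1+\epsilon}{1-\epsilon}]$.

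**Algorithm 1.** Set

$$T=2\lceil\log(2n\kappa)\rceil,\quad \lambda=\sqrt{8T},\quad \tau=\frac1{64\lambda},\quad \eta=(nT)^{-5},\quad m=T/\eta .$$

Start from $P_0=U$. For $k=0,\dots,m-1$, perform the following steps with $P=P_k$.

1. *Filter.* Put $\boldsymbol u=P^{-1/2}\boldsymbol y$. Apply Gram–Schmidt to the matrices $P^{-1/2}K_iP^{-1/2}$ to obtain a Frobenius-orthonormal basis $B_1,\dots,B_p$. Let $\Pi$ be the orthogonal projection onto their span.

2. *Trim.* Put $\Lambda=\sum_iB_i^2$. Let $Q$ be the spectral projector of $\Lambda$ for the interval $[0,\tau]$, and put $\boldsymbol w=Q\boldsymbol u$.

3. *Correct.* Starting from $V_1=\dots=V_p=0$, apply the simultaneous update
$$V_i\leftarrow QB_iQ+\lambda\sum_{j}V_jB_iV_j,\qquad i=1,\dots,p, \tag{4}$$
a total of $\lceil\log(nT)\rceil$ times. Then form
$$S=\boldsymbol w\boldsymbol w^T+\lambda\sum_iV_i\boldsymbol w\boldsymbol w^TV_i+R,\qquad R=(I-Q)+2\lambda\Lambda . \tag{5}$$

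4. *Move.* With fresh independent standard normal variables $\xi_i$, put
$$\Delta=\eta(\Pi S-I)+\sqrt{\lambda\eta}\sum_i\xi_iB_i . \tag{6}$$
If $\|\Delta\|_F\le\frac12$, set $P_{k+1}=P^{1/2}(I+\Delta)P^{1/2}$. Otherwise set $P_{k+1}=P$.

Return $\widehat K=P_k$, where $k$ is drawn independently and uniformly from $\{m/2,\dots,m-1\}$.

Every iterate is a positive definite member of $\mathcal L$. Probabilities below refer to both $\boldsymbol y$ and the randomness of the algorithm.

**Theorem 1.** *For every model* (1) *and every $K_*$ satisfying* (3),

$$\mathbb E\,d^2(\widehat K,K_*)\le Cp\sqrt T .$$

*Moreover, the Kullback–Leibler divergence $\mathrm{KL}=\mathrm{KL}\big(N(\mathbf 0,K_*)\,\|\,N(\mathbf 0,\widehat K)\big)$ satisfies $\mathbb E\min\{\mathrm{KL},n\}\le CpT^{3/2}$.*

The proof is in Appendix A.

Theorem 1 allows some parameters to be poorly determined, as often happens in a fixed spatial domain. To state an efficiency result, we use the smallest stable rank in the whitened model,

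$$N=\min_{0\ne A\in\mathcal L}\frac{\|K_*^{-1/2}AK_*^{-1/2}\|_F^2}{\|K_*^{-1/2}AK_*^{-1/2}\|^2}.$$

This is the effective sample size for the least informative direction. Ekvall and Bottai (2025) use the same ratio to control the normal approximation of the score. Let $\mathcal I$ be the Fisher information matrix at $\boldsymbol\theta_*$. Let $\boldsymbol\theta^\circ=\hat{\boldsymbol\theta}(K_*)$ be the ideally filtered estimator, which has mean $\boldsymbol\theta_*$ and covariance $\mathcal I^{-1}$.

**Theorem 2.** *Assume* (1) *and* (3), *and put $\zeta=p\sqrt T/N$. For $0<\epsilon\le\frac12$ and $0<x\le1$,*

$$\mathbb P\big(\|K_*^{-1/2}\widehat KK_*^{-1/2}-I\|>\epsilon\big)\le C\zeta/\epsilon^2, \tag{7}$$

$$\mathbb P\big(\|\mathcal I^{1/2}\{\hat{\boldsymbol\theta}(\widehat K)-\boldsymbol\theta^\circ\}\|>x\sqrt p\big)\le C(\zeta/x^2)^{1/3}. \tag{8}$$

*If $p$ is fixed and $\zeta\to0$, then $\mathcal I^{1/2}\{\hat{\boldsymbol\theta}(\widehat K)-\boldsymbol\theta_*\}$ converges in distribution to $N(\mathbf 0,I_p)$.*

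Thus, when $\zeta\to0$, the condition number after filtering tends to one in probability. Since $\mathbb E\|\mathcal I^{1/2}(\boldsymbol\theta^\circ-\boldsymbol\theta_*)\|^2=p$, inequality (8) shows that the cost of learning the filter is negligible relative to the Cramér–Rao error. This holds even when $p$ grows almost as fast as $N$.

**Proposition 1.** *Fix a model* (1) *and $K_*$, and let $\mathcal B=\{K\in\mathcal L:K_*/2\preceq K\preceq2K_*\}$. Every positive definite estimator $\widetilde K$ satisfies*

$$\sup_{K\in\mathcal B}\mathbb E_K\,d^2(\widetilde K,K)\ge c\min(p,N),$$

$$\sup_{K\in\mathcal B}\mathbb P_K\Big(\|K_*^{-1/2}(\widetilde K-K)K_*^{-1/2}\|\ge\frac1{4\sqrt N}\Big)\ge\frac38 .$$

Theorem 2 and Proposition 1 are proved in Appendix B. The first bound of Theorem 1 is therefore within a factor $C\sqrt T$ of the minimax risk on $\mathcal B$ whenever $N\ge p$. Also, $N\to\infty$ is necessary for consistency in the sense of (7), uniformly on $\mathcal B$.

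**Unknown means and replicates.** If $\boldsymbol y$ has mean $X\boldsymbol\beta$, apply the algorithm to a basis of error contrasts. Their covariance satisfies (1) and (3), with at most $p$ parameters and the same $\kappa$. If $r$ independent replicates are available, stack them into one vector with covariance $I_r\otimes K_*$. Theorem 1 then bounds the risk for $K_*$ by $Cp\sqrt{\log(2rn\kappa)}/r$.

## 3 Computational Considerations

**Computational complexity.** We count exact real operations and Gaussian draws, and we charge $O(n^3)$ for a symmetric eigendecomposition. The dominant expense in an iteration is (4), which costs $O(p^2n^3\log(nT))$. There are $n^5T^6$ iterations, and $p\le n^2$. The total cost is therefore polynomial in $n$ and $\log\kappa$. We chose the step size to make the remainder estimates simple and have not optimized it.

**Global convergence.** Suppose that the noise is removed and $S$ is replaced by $P^{-1/2}K_*P^{-1/2}$. The iterates are then

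$$\Sigma_k=K_*+(1-\eta)^k(U-K_*). \tag{9}$$

They approach $K_*$ from above along a line segment. The proof shows that $P_k$ tracks this segment.

The obstacle is that $P_k$ depends on $\boldsymbol y$, so it can conceal its own errors. In particular, it can underestimate the variance in directions that happen to be nearly orthogonal to the data. The noise in (6) makes the distribution of the iterates a smooth function of the data. The resulting bias can then be bounded by the Fisher information that the iterates carry *about the whitened data*.

This information can itself be large in directions where $P_k$ is too small. The middle term of (5) pushes $P_k$ upward at a rate that offsets it. Because that term also depends on $\boldsymbol y$, it leaks further information, and recursion (4) finds a correction that covers both sources. Trimming makes the recursion a contraction. Finally, $R$ pays for the trimmed directions and for the second-order effect of the noise.

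## 4 Examples

### 4.1 A Model in Which Both Standard Methods Fail

Let $n=3r+2$, let $s>0$, and take

$$K(\boldsymbol\theta)=\operatorname{diag}\left(s^2\begin{bmatrix}\theta_1+\theta_2&\theta_3\\ \theta_3&\theta_1-\theta_2\end{bmatrix},\ \theta_1I_r,\ (2\theta_1+\theta_2)I_r,\ (2\theta_1+\theta_3)I_r\right),$$

with $\boldsymbol\theta_*=(1,0,0)$. After whitening by $K_*$, the matrix $K(\boldsymbol\theta)$ has squared Frobenius norm at least $cr\|\boldsymbol\theta\|^2$ and spectral norm at most $C\|\boldsymbol\theta\|$. Hence $N\ge cr$ for every $s$.

The likelihood is almost surely unbounded on the positive definite cone. Indeed, choose a unit vector $(\theta_2,\theta_3)$ so that, at $\theta_1=1$, the range of the first block is spanned by $(y_1,y_2)$. As $\theta_1\downarrow1$, the determinant tends to zero while $\boldsymbol y^TK^{-1}\boldsymbol y$ stays bounded.

The unfiltered estimator $\hat{\boldsymbol\theta}(I)$ also fails. As $s\to\infty$ with $r$ fixed, it fits the first block exactly and ignores the other $3r$ observations.

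In contrast, Theorem 2 shows that $\hat{\boldsymbol\theta}(\widehat K)$ is asymptotically efficient as $r\to\infty$, for arbitrary $s$, provided that $\log\kappa=o(r^2)$.

### 4.2 Isotropic Kernels of Unknown Form

Theorem 1 also applies to classes that are well approximated by a linear space. The class below contains the isotropic Matérn, powered exponential and rational quadratic kernels, with every range and smoothness.

**Corollary 1.** *Let $\boldsymbol x_1,\dots,\boldsymbol x_n$, $n\ge2$, be distinct sites in a Euclidean space of any dimension. Let $\rho$ be the ratio of their largest to their smallest distance. Suppose that*

$$(K_*)_{ab}=\psi(\|\boldsymbol x_a-\boldsymbol x_b\|^2)+\sigma^2\delta_{ab},\qquad \psi(t)=\int_0^\infty e^{-st}F(ds),$$

*where $F$ is an unknown positive measure of mass at most one, $\sigma^2\in[\epsilon,1]$ is unknown, and $\epsilon>0$ is known. Given the distances, one can compute an estimator from one Gaussian realization, in time polynomial in $n$, $\log\rho$ and $\log(1/\epsilon)$, such that*

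$$\mathbb E\,d^2(\widehat K,K_*)\le C\log(2\rho)\log^{3/2}(n/\epsilon).$$

*Proof.* Cover the positive squared distances by at most $1+2\log_2\rho$ disjoint intervals $[t,2t)$. Put $q=\lceil\log(2n^3/\epsilon)\rceil$. Let $\mathcal L$ consist of the matrices with constant diagonal whose off-diagonal entries are, on each interval, a polynomial of degree less than $q$ in the squared distance. Then $p\le C\log(2\rho)\log(n/\epsilon)$.

The function $\psi$ is analytic and bounded by one on the right half-plane. By Cauchy's estimates, its Taylor polynomial at $3t/2$ has error at most $\sum_{l\ge q}3^{-l}\le\epsilon/n^3$ on $[t,2t)$. Hence some $K'\in\mathcal L$ satisfies

$$\|K_*^{-1/2}(K'-K_*)K_*^{-1/2}\|_F\le n^{-2},\qquad (\epsilon/2)I\preceq K'\preceq2nI .$$

Run Algorithm 1 with $U=2nI$ and $\kappa=4n/\epsilon$. By Pinsker's inequality, $N(\mathbf 0,K')$ and $N(\mathbf 0,K_*)$ are within $n^{-2}$ in total variation. Since $d^2\le n$, Theorem 1 gives $\mathbb E\,d^2(\widehat K,K')\le Cp\sqrt T+1$. Finally, $d^2(K',K_*)\le1$, and Lemma 1 below completes the proof. □

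## 5 Conclusions

For correctly specified linear Gaussian covariance models with a known bracket (3), one realization suffices to estimate the covariance in polynomial time with risk $O(p\sqrt{\log(2n\kappa)})$. When the effective sample size $N$ dominates this bound, the estimate is a preconditioner that makes the inversion-free equations efficient to first order. Under these conditions, global solvability and efficiency are compatible for any choice of the matrices $K_i$.

The method has clear limitations. It uses dense factorizations and very small steps, so it gives up the low cost of the original inversion-free estimator. We have not analyzed rounding errors. We also do not know whether a polynomial-time estimator can avoid the factor $\sqrt{\log(2n\kappa)}$.

## A Proof of Theorem 1

We begin with two deterministic facts.

**Lemma 1.** *For positive definite matrices, $d^2(K,K'')\le4d^2(K,K')+4d^2(K',K'')$.*

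*Proof.* Put $X=K^{-1/2}K'^{1/2}$ and $Y=K'^{-1/2}K''^{1/2}$. The three losses are the sums of $\tanh^2(\log\sigma)$ over the singular values of $XY$, $X$ and $Y$. The function $t(\sigma)=\tanh(\max\{\log\sigma,0\})$ is nondecreasing and satisfies $t(\sigma\sigma')\le t(\sigma)+t(\sigma')$. Weyl's inequality gives $\sigma_{2a}(XY)\le\sigma_{2a-1}(XY)\le\sigma_a(X)\sigma_a(Y)$. Therefore

$$\sum_a t(\sigma_a(XY))^2\le4\sum_a t(\sigma_a(X))^2+4\sum_a t(\sigma_a(Y))^2 .$$

Add the same inequality for $Y^{-1}X^{-1}$. □

Within an iteration, let $V_i$ be the matrices used in (5), and define

$$W_i=QB_iQ+\lambda\sum_jV_jB_iV_j,\qquad \Lambda_V=\sum_iV_i^2 .$$

Write $\beta=nT$, so that $\eta=\beta^{-5}$.

**Lemma 2.** *The $V_i$ are symmetric, $V_i=QV_iQ$, and*

$$\|\Lambda_V\|\le4\tau,\qquad \operatorname{tr}\Lambda_V\le4p,\qquad \Big\|\sum_i(W_i-V_i)^2\Big\|\le\beta^{-4}.$$

*Also, $\operatorname{rank}(I-Q)\le64\lambda p$ and $\operatorname{tr}R\le66\lambda p$.*

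*Proof.* The last two claims follow from $\operatorname{tr}\Lambda=p$. Update (4) preserves symmetry and the relation $V_i=QV_iQ$. We may therefore replace $B_i$ in (4) by $B_i'=QB_iQ$.

For a list $X=(X_i)$ of matrices, define the norms $|X|=\|\sum_iX_i^TX_i\|^{1/2}$ and $|X|_F=(\sum_i\|X_i\|_F^2)^{1/2}$. Since $\sum_iB_i'^2\preceq Q\Lambda Q$, we have $|B'|\le\sqrt\tau$ and $|B'|_F\le\sqrt p$. If the $X_j$ are symmetric and $Z_i=\sum_jX_jB_i'Y_j$, then for every vector $\boldsymbol v$,

$$\sum_i\|Z_i\boldsymbol v\|^2\le|X|^2\sum_{i,j}\|B_i'Y_j\boldsymbol v\|^2\le\tau|X|^2\sum_j\|Y_j\boldsymbol v\|^2 .$$

Thus $|Z|\le\sqrt\tau|X||Y|$ and $|Z|_F\le\sqrt\tau|X||Y|_F$.

Since $4\lambda\tau=1/16$, update (4) preserves the bounds $|V|\le2\sqrt\tau$ and $|V|_F\le2\sqrt p$. On this set it contracts distances in $|\cdot|$ by the factor $1/16$. Its first increment has norm at most one, so $|W-V|\le16^{-\lceil\log\beta\rceil}\le\beta^{-2}$. □

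We now compare $P_k$ with the deterministic path (9). Note that $\Sigma_k\in\mathcal L$, that $\Sigma_k\succeq K_*$, and that $\Sigma_{k+1}=(1-\eta)\Sigma_k+\eta K_*$. Write $\boldsymbol y=K_*^{1/2}\boldsymbol z$, with $\boldsymbol z$ standard normal. At iteration $k$, suppressing the index, define

$$G=P^{-1/2}K_*^{1/2},\qquad M_*=GG^T,\qquad M=P^{-1/2}\Sigma_kP^{-1/2},\qquad A=M-I .$$

Then $\boldsymbol u=G\boldsymbol z$ and $M_*\preceq M$. Both $I$ and $A$ belong to the span of the $B_i$. Our potential is

$$D_k=\operatorname{tr}M-\log\det M-n\ge0,\qquad D_0=0 .$$

Let $\nu$ be the first $k$ with $D_k>\beta$, with $\nu=m$ if there is no such $k$. For $k<m$, write

$$\mathbb E_k[X]=\mathbb E[X\mathbf 1\{k<\nu\}].$$

On $\{k<\nu\}$, the eigenvalues of $M$ are at least $e^{-\beta-1}$. The inequality $\mu-1-\log\mu\ge\mu/2-\log2$ also gives

$$\operatorname{tr}M\le4\beta,\qquad \|\boldsymbol u\|^2\le4\beta\|\boldsymbol z\|^2 . \tag{10}$$

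In particular, all expectations below are finite.

Let $\boldsymbol x_k\in\mathbb R^p$ be the coordinates of $\Delta$ in the basis $(B_i)$ at iteration $k$. Call $\omega_k=(\boldsymbol x_0,\dots,\boldsymbol x_{k-1})$ the *transcript*. The matrices $P$, $B_i$, $Q$, $V_i$, $W_i$, $R$, $G$ and $M$ at iteration $k$ are functions of $\omega_k$ alone. So is the event $\{k<\nu\}$. Define

$$\mathcal J=\frac{4\eta}\lambda\sum_{k<m}\mathbb E_k\sum_i\|G^TW_i\boldsymbol u\|^2 . \tag{11}$$

As the next proof shows, this is the trace of the Fisher information of the stopped transcript about $\boldsymbol z$, averaged over $\boldsymbol z$.

**Lemma 3.** *Let $Z$ be a symmetric matrix that is a measurable function of $\omega_k$ and is bounded on $\{k<\nu\}$. Then*

$$\big|\mathbb E_k[\boldsymbol u^TZ\boldsymbol u-\operatorname{tr}(ZM_*)]\big|\le\big(\mathcal J\;\mathbb E_k\|M^{1/2}Z\boldsymbol u\|^2\big)^{1/2}.$$

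*Proof.* By (5) and (6), the conditional law of $\boldsymbol x_l$ given $(\boldsymbol z,\omega_l)$ is normal. Its covariance is $\lambda\eta I_p$, and its mean has entries

$$\eta\big[\boldsymbol z^TG^TW_iG\boldsymbol z+\operatorname{tr}\{B_i(R-I)\}\big].$$

Let $f(\omega_k\mid\boldsymbol z)$ be the product of these densities over $l<k$. Differentiating with the transcript held fixed gives

$$\boldsymbol s_k:=\nabla_{\boldsymbol z}\log f(\omega_k\mid\boldsymbol z)=2\sqrt{\eta/\lambda}\sum_{l<k}\Big(\sum_i\xi_iG^TW_i\boldsymbol u\Big)_{\text{iteration }l}.$$

This is a martingale for the filtration generated by $(\boldsymbol z,\omega_k)$. Hence $\mathbb E_k\|\boldsymbol s_k\|^2\le\mathbb E\|\boldsymbol s_\nu\|^2=\mathcal J$.

For a fixed transcript, $f$ is bounded in $\boldsymbol z$ and its gradient grows at most polynomially. Apply Gaussian integration by parts to the vector field $f(\omega_k\mid\boldsymbol z)\,G^TZG\boldsymbol z$, and then integrate over the transcripts with $k<\nu$. This gives

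$$\mathbb E_k[\boldsymbol u^TZ\boldsymbol u-\operatorname{tr}(ZM_*)]=\mathbb E_k[\boldsymbol s_k^TG^TZ\boldsymbol u].$$

The claim follows from the Cauchy–Schwarz inequality and $GG^T\preceq M$. □

**Lemma 4.** *Put $\Phi=\operatorname{tr}\{M_*(I-M^{-1})\}-\operatorname{tr}(SA)+2\lambda\operatorname{tr}(\Lambda M)$. Then*

$$\mathbb E_k[D_{k+1}-D_k]\le\eta\,\mathbb E_k\Phi+C\eta .$$

*Proof.* Put $M'=M-\eta(M-M_*)$, so that $0\prec M'\preceq M$. If the step is accepted, then

$$D_{k+1}-D_k=\operatorname{tr}\{(I+\Delta)^{-1}M'\}-\operatorname{tr}M+\log\det(I+\Delta)-\log\det(M^{-1}M').$$

For $|t|\le\frac12$, we have $(1+t)^{-1}\le1-t+2t^2$ and $t-t^2\le\log(1+t)\le t$. The eigenvalues of $M^{-1}M'-I$ lie in $[-\eta,0]$. Thus $D_{k+1}-D_k\le Y(\Delta)$, where

$$Y(\Delta)=\eta\operatorname{tr}\{M_*(I-M^{-1})-A\}-\operatorname{tr}(\Delta A)+\eta\operatorname{tr}\{\Delta(M-M_*)\}+2\operatorname{tr}(\Delta^2M)+n\eta^2 .$$

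If the step is rejected, then $\|\Delta\|_F>\frac12$, and (10) gives

$$D_{k+1}-D_k\le Y(0)\le Y(\Delta)+\operatorname{tr}\{\Delta(M'-I)\}\le Y(\Delta)+40\beta\|\Delta\|_F^4 .$$

The last bound therefore holds in both cases.

Let $H=\Pi S-I$. Because $A$ lies in the range of $\Pi$, we have $\operatorname{tr}(HA)=\operatorname{tr}(SA)-\operatorname{tr}A$. Averaging over the fresh noise yields

$$\mathbb E_kY(\Delta)=\eta\,\mathbb E_k\Phi+\eta^2\,\mathbb E_k\big[2\operatorname{tr}(H^2M)+\operatorname{tr}\{H(M-M_*)\}+n\big].$$

By Lemma 2, (10) and $\lambda p\le2\beta^2$,

$$\|H\|_F\le\operatorname{tr}S+\sqrt n\le2\|\boldsymbol u\|^2+66\lambda p+\sqrt n\le C\beta^2(1+\|\boldsymbol z\|^2/n).$$

The term of order $\eta^2$ is consequently at most $C\eta^2\beta^5$. Likewise,

$$\beta\,\mathbb E_k\|\Delta\|_F^4\le C\beta(\eta^4\beta^8+\eta^2\lambda^2p^2)\le C\eta^2\beta^5 .$$

Since $\eta^2\beta^5=\eta$, the lemma follows. □

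Let $(\mu_a,\boldsymbol e_a)$ be orthonormal eigenpairs of $QMQ$ on the range of $Q$, and put $w_a=\boldsymbol e_a^T\boldsymbol u$. Define

$$g=\sum_a\frac{(\mu_a-1)^2}{\mu_a}w_a^2,\qquad g_k=\mathbb E_k\,g,\qquad X_k=\mathbb E_k\sum_i\|M^{1/2}V_i\boldsymbol u\|^2 .$$

The following drift inequality is the central step.

**Lemma 5.** $\displaystyle\mathbb E_k\Phi\le-\tfrac14g_k-\lambda X_k+\tfrac34\mathcal J+98\lambda p$.

*Proof.* By (5) and $V_i\boldsymbol w=V_i\boldsymbol u$,

$$\mathbb E_k\operatorname{tr}(SA)=\mathbb E_k[\boldsymbol w^TA\boldsymbol w]+\lambda X_k-\lambda\mathbb E_k[\boldsymbol u^T\Lambda_V\boldsymbol u]+\mathbb E_k[\operatorname{tr}(RM)-\operatorname{tr}R]. \tag{12}$$

We bound the first and third terms.

For the first term, put $M_Q^+=\sum_a\mu_a^{-1}\boldsymbol e_a\boldsymbol e_a^T$ and $Z=Q-M_Q^+$. Then

$$\|M^{1/2}Z\boldsymbol u\|^2=g,\qquad \boldsymbol w^TA\boldsymbol w=g+\boldsymbol u^TZ\boldsymbol u .$$

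The matrix $M^{1/2}M_Q^+M^{1/2}$ is an orthogonal projector, so $M_Q^+\preceq M^{-1}$. Together with $M_*\preceq M$, this gives

$$\operatorname{tr}(ZM_*)\ge\operatorname{tr}\{M_*(I-M^{-1})\}-\operatorname{tr}\{(I-Q)M\}.$$

Lemma 3 and $\sqrt{\mathcal Jg_k}\le(\mathcal J+g_k)/2$ now yield

$$\mathbb E_k[\boldsymbol w^TA\boldsymbol w]\ge\tfrac12g_k-\tfrac12\mathcal J+\mathbb E_k\big[\operatorname{tr}\{M_*(I-M^{-1})\}-\operatorname{tr}\{(I-Q)M\}\big]. \tag{13}$$

For the third term, write $Q=Q_1+Q_2$, where $Q_1$ projects onto the span of the $\boldsymbol e_a$ with $\mu_a\le2$. Put $Z'=Q_1\Lambda_VQ_1$. Since $\|Q_2\boldsymbol u\|^2\le2g$, Lemma 2 gives

$$\boldsymbol u^T\Lambda_V\boldsymbol u\le2\boldsymbol u^TZ'\boldsymbol u+16\tau g .$$

Since $Q_1MQ_1\preceq2I$, we also have

$$\operatorname{tr}(Z'M_*)\le8p,\qquad \|M^{1/2}Z'\boldsymbol u\|^2\le8\tau\,\boldsymbol u^TZ'\boldsymbol u .$$

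By Lemma 3, the number $q=\mathbb E_k[\boldsymbol u^TZ'\boldsymbol u]$ satisfies $q\le8p+\sqrt{8\tau\mathcal Jq}$. Hence $q\le16p+8\tau\mathcal J$. Using $\lambda\tau=1/64$, we obtain

$$\lambda\mathbb E_k[\boldsymbol u^T\Lambda_V\boldsymbol u]\le32\lambda p+\tfrac14\mathcal J+\tfrac14g_k . \tag{14}$$

Substitute (12)–(14) into the definition of $\Phi$. The trace terms involving $M$ cancel, because $R=(I-Q)+2\lambda\Lambda$. The bound $\operatorname{tr}R\le66\lambda p$ completes the proof. □

**Proof of Theorem 1.** We first show that the terms $\lambda X_k$ pay for the leakage. By Lemma 2 and (10),

$$\mathbb E_k\sum_i\|M^{1/2}(W_i-V_i)\boldsymbol u\|^2\le16n/\beta^2\le4 .$$

Thus (11) gives $\mathcal J\le(8\eta/\lambda)\sum_{k<m}(X_k+4)$. Since $\lambda^2=8T$ and $m\eta=T$,

$$\lambda\eta\sum_{k<m}X_k\ge T\mathcal J-4\lambda T .$$

Sum the inequalities of Lemmas 4 and 5 over $k<m$ and use this bound. The result is

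$$\mathbb ED_\nu+\frac\eta4\sum_{k<m}g_k+\frac T4\mathcal J\le C\lambda pT .$$

All three terms on the left are nonnegative, and $\nu<m$ implies $D_\nu>nT$. Therefore

$$\mathcal J\le C\lambda p,\qquad \frac1m\sum_{k<m}g_k\le C\lambda p,\qquad \mathbb P(\nu<m)\le\frac{C\lambda p}n . \tag{15}$$

Next we convert $g_k$ into a bound on the loss. Let $m/2\le k<m$. Then $(1-\eta)^k\le e^{-T/2}\le1/(2n\kappa)$, so

$$K_*\preceq\Sigma_k\preceq\Big(1+\frac1{2n}\Big)K_* . \tag{16}$$

In particular, $M_*\succeq M/2$ and $d^2(\Sigma_k,K_*)\le1$. Put $\phi(\mu)=(\mu-1)^2/(\mu+1)^2$ and $Z''=\sum_a\mu_a^{-1}\phi(\mu_a)\boldsymbol e_a\boldsymbol e_a^T$. Then

$$\operatorname{tr}(Z''M_*)\ge\tfrac12\sum_a\phi(\mu_a),\qquad \boldsymbol u^TZ''\boldsymbol u\le g,\qquad \|M^{1/2}Z''\boldsymbol u\|^2\le g .$$

Lemma 3 gives $\mathbb E_k\sum_a\phi(\mu_a)\le3g_k+\mathcal J$.

The function $\phi$ is the sum of two monotone functions with values in $[0,1]$. Cauchy interlacing, applied to each of them, shows that

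$$d^2(P_k,\Sigma_k)\le\sum_a\phi(\mu_a)+2\operatorname{rank}(I-Q).$$

By Lemmas 1 and 2 and the bound $d^2\le n$,

$$\mathbb E\,d^2(P_k,K_*)\le C(g_k+\mathcal J+\lambda p)+n\,\mathbb P(\nu<m).$$

Averaging over $k$ and applying (15) proves the first claim.

For the second claim, sum Lemmas 4 and 5 over the first $k$ iterations and discard the negative terms. By (15), this gives $\mathbb ED_{\min(k,\nu)}\le C\lambda pT$. We also have $\min(D_k,\beta)\le D_{\min(k,\nu)}$. For $k\ge m/2$, (16) implies

$$2\,\mathrm{KL}\big(N(\mathbf 0,K_*)\,\|\,N(\mathbf 0,P_k)\big)\le D_k+\log\det(K_*^{-1}\Sigma_k)\le D_k+\tfrac12 .$$

Since $\beta\ge n$, the second claim follows. □

## B Proofs of Theorem 2 and Proposition 1

The loss $d$, the number $N$ and the estimator (2) are unchanged when the data, the model and $P$ are transformed together. We may therefore use coordinates in which $K_*=I$ and $\boldsymbol y=\boldsymbol z$. Then

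$$\|A\|\le N^{-1/2}\|A\|_F\quad(A\in\mathcal L),\qquad \|\mathcal I^{1/2}\boldsymbol\theta\|^2=\tfrac12\|K(\boldsymbol\theta)\|_F^2 .$$

In this appendix, $B_1,\dots,B_p$ is a Frobenius-orthonormal basis of $\mathcal L$, and $\Pi$ is the orthogonal projection onto $\mathcal L$. For $E\in\mathcal L$ with $\|E\|\le\frac12$, put

$$\mathcal H_E(X)=\Pi\{(I+E)^{-1}X(I+E)^{-1}\},\qquad b(E)=\mathcal H_E(\boldsymbol z\boldsymbol z^T-I).$$

**Lemma 6.** *If $p\le N$ and $0<\epsilon\le\frac12$, then*

$$\mathbb E\sup_{E\in\mathcal L,\ \|E\|\le\epsilon}\|b(E)-b(0)\|_F\le C\epsilon\sqrt p .$$

*Proof.* Give $\mathcal L\times\mathcal L$ the norm $\max\{\|E\|/\epsilon,\|A\|_F\}$. The supremum in the lemma equals the supremum, over the unit ball, of $|\boldsymbol z^TZ\boldsymbol z-\operatorname{tr}Z|$, where

$$Z=Z(E,A)=(I+E)^{-1}A(I+E)^{-1}-A .$$

The map $Z$ vanishes at the origin. By the resolvent identity, its Lipschitz constant on the ball is at most $C\epsilon$ in the Frobenius norm and at most $C\epsilon/\sqrt N$ in the spectral norm.

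The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for fixed symmetric $X$ and $t>0$,

$$\mathbb P\big(|\boldsymbol z^TX\boldsymbol z-\operatorname{tr}X|>C(\|X\|_F\sqrt t+\|X\|t)\big)\le2e^{-t}.$$

For $l\ge1$, take a $2^{-l}$-net of the ball with at most $(3\cdot2^l)^{2p}$ points. Use the origin as the net at level zero. Link each net point to a nearest point of the preceding net. By a union bound, the largest increment along a link at level $l$ has expectation at most $C\epsilon2^{-l}(\sqrt{pl}+pl/\sqrt N)$. Summing over $l$ proves the lemma. □

**Proof of Theorem 2.** Put $E=\widehat K-I\in\mathcal L$, and let $e_a>-1$ be its eigenvalues. Then

$$d^2(\widehat K,I)=\sum_a\frac{e_a^2}{(2+e_a)^2}\ge\frac{N\|E\|^2}{(2+\|E\|)^2}.$$

So $\|E\|>\epsilon$ implies $d^2(\widehat K,I)>N\epsilon^2/9$. Theorem 1 and Markov's inequality give (7).

Suppose that $\|E\|\le\epsilon$. The restriction of $\mathcal H_E$ to $\mathcal L$ is self-adjoint, with eigenvalues in $[(1+\epsilon)^{-2},(1-\epsilon)^{-2}]$. Its inverse is therefore within $3\epsilon$ of the identity. The normal equations of (2) read

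$$K(\hat{\boldsymbol\theta}(\widehat K))-I=\mathcal H_E^{-1}b(E),\qquad K(\boldsymbol\theta^\circ)-I=b(0).$$

The coordinates $\boldsymbol z^TB_i\boldsymbol z-\operatorname{tr}B_i$ of $b(0)$ have mean zero and covariance $2I_p$. This verifies the stated mean and covariance of $\boldsymbol\theta^\circ$, and it gives $\mathbb E\|b(0)\|_F\le\sqrt{2p}$.

In proving (8) we may assume that $\zeta/x^2\le1/8$, since otherwise the bound is trivial. Then $p\le N$, and $\epsilon=(\zeta x)^{1/3}$ is at most $\frac12$. Lemma 6 is uniform in $E$, so it applies although $E$ depends on the data. It yields

$$\mathbb E\big[\|\mathcal I^{1/2}\{\hat{\boldsymbol\theta}(\widehat K)-\boldsymbol\theta^\circ\}\|\,\mathbf 1\{\|E\|\le\epsilon\}\big]\le C\epsilon\sqrt p .$$

The probability in (8) is thus at most $C\zeta/\epsilon^2+C\epsilon/x\le C(\zeta/x^2)^{1/3}$.

Finally, suppose that $p$ is fixed and $\zeta\to0$. Every nonzero linear combination of the coordinates of $b(0)$ has the form $\boldsymbol z^TA\boldsymbol z-\operatorname{tr}A$, with $\|A\|/\|A\|_F\le N^{-1/2}\to0$. Lyapunov's theorem and the Cramér–Wold device give the normal limit for $\boldsymbol\theta^\circ$. Inequality (8) transfers it to $\hat{\boldsymbol\theta}(\widehat K)$. □

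**Proof of Proposition 1.** If $\|K^{-1/2}(K'-K)K^{-1/2}\|_F\le\frac12$, then the Kullback–Leibler divergence of $N(\mathbf 0,K')$ from $N(\mathbf 0,K)$ is at most $\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$.

For the first bound, put $\alpha=\frac18\min(1,\sqrt{N/p})$, and let $K_{\boldsymbol v}=I+\alpha\sum_iv_iB_i$ for $\boldsymbol v\in\{-1,1\}^p$. Then $\|K_{\boldsymbol v}-I\|\le\frac18$, so $K_{\boldsymbol v}\in\mathcal B$. The laws at adjacent vertices are within $\frac14$ in total variation. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) therefore shows that every estimator of $\boldsymbol v$ has expected Hamming error at least $3p/8$ at some vertex.

Let $\tilde{\boldsymbol v}$ minimize $d(\widetilde K,K_{\tilde{\boldsymbol v}})$. By Lemma 1,

$$8d^2(\widetilde K,K_{\boldsymbol v})\ge d^2(K_{\tilde{\boldsymbol v}},K_{\boldsymbol v})\ge c\alpha^2\,\#\{i:\tilde v_i\ne v_i\}.$$

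The maximum risk is thus at least $c\alpha^2p$, which is a constant multiple of $\min(p,N)$.

For the second bound, choose $A\in\mathcal L$ with $\|A\|=1$ and $\|A\|_F^2=N$. The matrices $I$ and $I+A/(2\sqrt N)$ belong to $\mathcal B$ and are $1/(2\sqrt N)$ apart in spectral norm. Their laws are within $\frac14$ in total variation. The two error probabilities therefore sum to at least $\frac34$, which proves the claim. □
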